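# Width-independent traps in quantum neural networks with maximally mixed hidden qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcia, Bu and Jaffe bounded the true error of a quantum neural network between two functions $L_\pm$ of out-of-time-ordered correlators (OTOCs). We determine how far the upper bound improves at a local minimum of the error. We use their model, in which the hidden qubits are maximally mixed, with input and output of equal dimension $d_A$. For a fully expressive network with at least twice as many hidden qubits as data qubits, every local minimum has normalized error $O(\omega(1-\omega)^2+1/d_A)$, where $\omega$ is the OTOC of the target. Sublevel sets are connected above this level. Our main result is a matching example. For each $\omega\in(0,1)$ and large $d_A$, a single target with OTOC close to $\omega$ produces, at every large width, a local minimum whose error and barrier are both of order $\omega(1-\omega)^2$. Thus no amount of overparameterization removes the barrier, even for targets that scramble arbitrarily weakly. We also show that at local minima of these networks $L_+$ can be replaced by $\sqrt{L_+L_-}$, up to an additive $O(1/d_A)$ in the normalized error, and that this exponent is optimal. The example is built from groups with Kazhdan's property (T).

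## 1 Introduction

A quantum neural network (QNN) is a parameterized circuit that is trained to reproduce a target. Garcia, Bu and Jaffe [1] studied QNNs that act on a data register together with maximally mixed hidden qubits. They proved that the true error obeys $L_-\le L\le L_+$, where $L_\pm$ depend only on the OTOCs of the network and the target. They also related the gradient of $L$ to that of the OTOC, and suggested that weak scrambling may make training easier.

Their bounds hold for every network, trained or not, and $L_+$ is largest precisely when scrambling is weak. How much more can the OTOC guarantee once training has stopped? The answer depends on the *traps* of the landscape, that is, its non-global local minima.

Traps are common in circuits with few parameters [2, 3]. Adding parameters can remove them [4], and a single expectation value has none on the full unitary group [5, 6]. Ge, Cheng, Zhang and Wu [6] recently showed, by an example in a fixed Hilbert space, that a sum of expectation values can have traps on the full group. A neural network can also be made wider. Classical ReLU networks with one hidden layer may have traps at every width [7], but Freeman and Bruna [8] proved that their barriers vanish as the width grows. Low-loss paths in QNNs are studied in [9, 10].

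In this work we show that barriers need not vanish in the model of [1]. Our main result, Theorem 2, fixes a sufficiently large data register and one exactly learnable target. For every sufficiently large number of hidden qubits it gives a trap whose error and barrier are bounded below independently of that number. We know of no earlier QNN example with this property.

Theorem 1 shows that the example is optimal up to constant factors for wide, fully expressive networks, as $d_A\to\infty$. Together the two theorems identify $\omega(1-\omega)^2$ as the worst-case order of both the trap error and the barrier, for targets with OTOC $\omega$. Throughout, the measured register has the same size as the data register.

### 1.1 Background on property (T)

Let a group $\Gamma$ be generated by a finite symmetric set $\mathcal S$, and put $\Delta=1-|\mathcal S|^{-1}\sum_{s\in\mathcal S}s\in\mathbb R[\Gamma]$. Ozawa [11] proved that $\Gamma$ has property (T) if and only if there are $\kappa>0$ and finitely many $\xi_i\in\mathbb R[\Gamma]$ with

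$$\Delta^2-\kappa\Delta=\sum_i\xi_i^*\xi_i. \tag{1}$$

In particular, $\Delta\ge\kappa$ on the orthogonal complement of the invariant vectors of any unitary representation. Ershov and Jaikin-Zapirain [12] proved property (T) for the elementary group $EL_3(\mathcal R)$ and the Steinberg group $St_3(\mathcal R)$ over every finitely generated unital ring $\mathcal R$.

We borrow several ideas. Nearby representations of such a group are known to be nearly conjugate. Jung and Shlyakhtenko [13] used this for matrix approximations, following Connes and Popa, and related arguments appear in [14, 15]. Our Lemma 1 is a quantitative form of this principle. The finite quotients we use are of the kind introduced by Kassabov [16]. Channels with a maximally mixed ancilla are factorizable in the sense of [17], and they are known to be able to enforce algebraic relations on the ancilla [18]. Our contribution is to turn this rigidity into a trap for a learnable target, and to match it with a bound in terms of the OTOC.

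## 2 Preliminaries

The network is a unitary $U$ on $N=N_A+N_B$ qubits. The data register $A$ holds a Haar random pure state, and the hidden register $B$ is maximally mixed. We call $N_B$ the *width*. The outputs are $C$ and $D$, and we take $C=A$ and $D=B$ as sets of qubits. Dimensions are written $d_A\ge2$, $d_B$ and $d_{\rm tot}$.

The true error $L$ is the squared difference between the expectation values of a Pauli string on $C$ under $U$ and under the target $U_S$, averaged over strings and inputs. Let $\tau$ be the normalized trace. With averages over Pauli strings, define

$$\mathrm{OP}(U_1,U_2)=\mathbb E_{O_A}\mathbb E_{O_D}\,\tau\big(U_1O_AU_1^\dagger O_DU_2O_AU_2^\dagger O_D\big).$$

The averaged OTOC is $\omega(U)=\mathrm{OP}(U,U)$, and we write $\omega_S=\omega(U_S)$. Values near $1$ mean weak scrambling. With $G=1/(d_A+1)$, Propositions 1 and 2 of [1] state that

$$L=G\big[\omega(U)+\omega_S-2\,\mathrm{OP}(U,U_S)\big],\qquad L_-\le L\le L_+,\qquad L_\pm=G\Big[\sqrt{\omega(U)}\pm\sqrt{\omega_S}\Big]^2 .$$

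We call $\ell=L/G$ the *normalized error*. The factor $G$ does not depend on the width.

Put $\langle X,Y\rangle=\tau(X^\dagger Y)$, with norm $\|\cdot\|_2$. The operators on $A$ and on $B$ then form Hilbert spaces $\mathcal A$ and $\mathcal B$. For $X\in\mathcal A\otimes\mathcal B$ let

$$\rho(X)=\mathrm{Tr}_{\mathcal B}|X\rangle\langle X|.$$

For a unitary, $\rho(U)$ is the reduced Choi state on $AC$. The Pauli averages give $\mathrm{OP}(U_1,U_2)=\mathrm{Tr}\,\rho(U_1)\rho(U_2)$, as in [19]. Hence

$$\omega(U)=\|\rho(U)\|_{\rm HS}^2,\qquad \ell(U)=\|\rho(U)-\rho(U_S)\|_{\rm HS}^2, \tag{2}$$

where $\|\cdot\|_{\rm HS}$ is the unnormalized Hilbert–Schmidt norm.

A *contraction* is a matrix with $\|X\|_\infty\le1$. For contractions,

$$\|\rho(X)-\rho(Y)\|_{\rm HS}\le2\|X-Y\|_2. \tag{3}$$

Multiplying $X$ on either side by a unitary on $B$ leaves $\rho(X)$ unchanged.

A QNN is *fully expressive* if $U$ ranges over the whole unitary group. Local minima and paths refer to this group unless an architecture is specified.

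## 3 Main results

### 3.1 Error bounds

We first bound the error at the end of training.

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Let $N_B\ge2N_A$, let $U_S$ be any target, and put*

$$t_*=K_0\big[\omega_S(1-\omega_S)^2+1/d_A\big].$$

*Every local minimum of a fully expressive QNN satisfies*

$$L\le\sqrt{L_+L_-}+\frac{10\,G}{d_A}\qquad\text{and}\qquad L\le G\,t_* . \tag{4}$$

*Moreover, $\{U:\ell(U)<t\}$ is path-connected for every $t>t_*$.*

We prove this in Appendix A. The lower bound $L_-$ shows that a network must match the OTOC of the target in order to learn it. Since $\sqrt{L_+L_-}=G|\omega_S-\omega(U)|$, the first inequality is a converse: at a local minimum, matching the OTOC is enough, up to the additive term. The second inequality confirms that a weakly scrambling target helps.

### 3.2 Traps at every width

One might expect the trap error, or at least the barrier, to vanish as $N_B\to\infty$. Barriers do vanish when a trap is merely padded with $k$ idle hidden qubits. The padded network is a direct sum of $2^k$ copies, and $\rho$ is the average over the copies. Moving the copies to the target one at a time raises $\sqrt\ell$ by only $O(2^{-k})$. Our principal result gives traps that use the whole hidden register and cannot be taken apart in this way.

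**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\omega\in(0,1)$ and $\epsilon>0$, and let $N_A$ be sufficiently large. There is a target $U_S$, acting only on $A$ and the first $N_A$ qubits of $B$, with $|\omega_S-\omega|\le\epsilon$. For this target and every $N_B\ge N_A$, the fully expressive QNN has a local minimum $U_*$ such that:*

*(a) $L(U_*)\ge c\,G\,\omega(1-\omega)^2$;*

*(b) every continuous path from $U_*$ to a point of smaller error contains a point of error at least $2L(U_*)$;*

*(c) $L\ge c\sqrt{L_+L_-}$ at $U_*$, and $|\omega(U_*)-\omega_S|\le\omega(1-\omega)^2$.*

The proof is in Appendices B and C. The data register selects one of a fixed list of CNOT circuits on $B$, and these circuits satisfy the relations of a group with property (T). The target runs them on a short segment of $B$. A network that runs them on all of $B$ has almost the same reduced Choi state, but not exactly the same. Keeping the error small forces the relations to hold approximately, and property (T) then prevents the network from moving far enough to close the gap.

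For $N_B\ge2N_A$ and large $d_A$, part (a) matches the second bound in (4). Part (b) is also of optimal order, because Theorem 1 joins every local minimum to the target by a path with $\ell<2t_*$. For $\omega$ near $1$, both the target and the trapped network scramble arbitrarily weakly.

**Corollary 1.** *Let $\alpha>1/2$. There is no constant $K$ such that all local minima in the setting of Theorem 1 satisfy $L\le K L_-^{\alpha}L_+^{1-\alpha}+o(G)$ as $d_A\to\infty$.*

Indeed, for small $\epsilon$ part (c) gives $L_-/L_+\le2(1-\omega)^4$, and so $L_-^\alpha L_+^{1-\alpha}\le c^{-1}[2(1-\omega)^4]^{\alpha-1/2}L$. Take $\omega$ close to $1$, let $d_A\to\infty$, and use (a).

### 3.3 Consequences for training

The next three statements are proved in Appendix D. The first concerns the one-dimensional brick-wall geometry used in [1].

**Corollary 2.** *Fix the target of Theorem 2. There is $K_1$, independent of $N_B\ge N_A$, such that every brick-wall QNN of depth at least $K_1N$, with freely trainable two-qubit gates, can express the target and has a local minimum in parameter space satisfying (a) and (b).*

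The barrier also withstands weak thermal noise.

**Corollary 3.** *Fix the target of Theorem 2. There are $\beta_0,h_0>0$, independent of $N_B\ge N_A$, and an open set $\Omega\ni U_*$ on which the bound (a) holds, with the following property. Consider a Markov chain on the unitary group with steps of $\|\cdot\|_2$-length at most $h_0$ and stationary law proportional to $e^{-\beta d_{\rm tot}^2\ell(U)}dU$, where $\beta\ge\beta_0$. Started from this law conditioned on $\Omega$, the chain leaves $\Omega$ within $k$ steps with probability at most $k\exp(-4^N)$.*

If the OTOC is not prescribed, a small data register is enough.

**Proposition 1.** *Let $N_A=6$. There are a constant $c'>0$ and a target acting on a fixed number of qubits such that, for all sufficiently large $N_B$, the fully expressive QNN has a local minimum with $L\ge c'$ that satisfies (b).*

## 4 Discussion

For wide, fully expressive QNNs with a large data register, the OTOC of the target determines the worst trap error and the worst barrier up to constant factors. Weak scrambling reduces both quadratically in $1-\omega$. Width and depth give no further reduction in the worst case.

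These results have limits. We have not made $c$ explicit, and the proof gives a very small value. We do not show that a random initialization falls into the trap. The question in [1] about barren plateaus concerns typical gradients, and we do not settle it. We show that weak scrambling, even combined with unlimited width and depth, cannot guarantee that descent reaches the target from every starting point. It would be interesting to find the least $N_A$ for which Proposition 1 holds.

## Appendix A. Proof of Theorem 1

We prove (4) at every critical point whose Hessian has at most one negative eigenvalue. This stronger statement also yields connectivity. Let $U$ be such a point.

### A.1 Derivatives of the true error

Put $W=\rho(U_S)-\rho(U)$. We write $W[X]$ for the action of $W\otimes1$ on $X\in\mathcal A\otimes\mathcal B$, and similarly for other operators on $\mathcal A$ or $\mathcal B$. Let $\Lambda=U^\dagger W[U]$.

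We have $\mathrm{Tr}\,W\rho(X)=\langle X,W[X]\rangle$. By (2), for Hermitian $H$ the derivative of $\ell(Ue^{itH})$ at $t=0$ is $-4\,\mathrm{Im}\,\tau(H\Lambda)$. So $\Lambda$ is Hermitian. The coefficient of $t^2$ is $2Q(H)$, where

$$Q(H)=\tau(\Lambda H^2)-\langle UH,W[UH]\rangle+\tfrac12\|T-T^\dagger\|_{\rm HS}^2,\qquad T=\mathrm{Tr}_{\mathcal B}|UH\rangle\langle U| .$$

Here $\|T\|_{\rm HS}^2=\langle UH,\rho_{BD}[UH]\rangle$, with $\rho_{BD}=\mathrm{Tr}_{\mathcal A}|U\rangle\langle U|$.

If a matrix $X$ has rank at most $k$, then

$$\langle X,\rho(U)[X]\rangle\le\frac{k}{d_A}\|X\|_2^2,\qquad \langle X,\rho_{BD}[X]\rangle\le\frac{k}{d_B}\|X\|_2^2. \tag{5}$$

To see this, let $X$ have rank one and $\|X\|_2=1$. Then $|X\rangle$ is a product vector between inputs and outputs, so $\rho(X)=\sigma_A\otimes\sigma_C\le\sigma_A\otimes I$ for some states $\sigma_A,\sigma_C$. The marginal of $\rho(U)$ on $A$ is $I/d_A$, which gives the first bound. The second is proved in the same way. For general $k$, apply the triangle and Cauchy–Schwarz inequalities to the singular value decomposition.

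Thus, for $H$ of rank at most $k$,

$$Q(H)\le\tau(\Lambda H^2)-\langle UH,W[UH]\rangle+\frac{2k}{d_B}\|H\|_2^2. \tag{6}$$

### A.2 The geometric mean

As in the analysis of low-rank semidefinite programs [20], we first show that the multiplier $\Lambda$ is nearly positive.

Suppose $\Lambda$ had two eigenvalues below $-4/d_A$. Let $H\ne0$ be a real combination of the two corresponding rank-one projections. Since $W\ge-\rho(U)$ and $4/d_B\le2/d_A$, inequalities (5) and (6) give $Q(H)<0$. Then $Q$ is negative on a plane, contrary to assumption.

A single exceptional eigenvalue contributes at most $\|\Lambda\|_2/\sqrt{d_{\rm tot}}\le1/d_A$ to $\tau|\Lambda|$. So the negative part of $\Lambda$ has normalized trace at most $5/d_A$. Since $\tau(\Lambda)=\mathrm{Tr}\,W\rho(U)$,

$$\ell=\omega_S-\omega(U)-2\tau(\Lambda)\le\omega_S-\omega(U)+10/d_A. \tag{7}$$

This proves the first bound in (4). We also obtain, for every contraction $Y$,

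$$\mathrm{Re}\langle Y,W[U]\rangle=\mathrm{Re}\,\tau(Y^\dagger U\Lambda)\le\tau|\Lambda|\le\tau(\Lambda)+10/d_A. \tag{8}$$

### A.3 Weakly scrambling targets

Put $\delta=1-\omega_S$ and $\sigma=(\delta^2+10/d_A)^{1/2}$. We show that $\ell=O(\sigma^2)$.

Let $q$ be the largest eigenvalue of $\rho(U_S)$, so that $q\ge1-\delta$. Let $a\in\mathcal A$ be a corresponding unit eigenvector and $P$ the projection onto it. Write $P[U]=a\otimes b$.

Both $b$ and $\sqrt q\,a$ are contractions. Each is obtained from $U$ or $U_S$ by applying a functional $\langle u,\cdot\rangle$, with $\|u\|_2=1$, to one tensor factor. Such a functional has norm $\tau|u|\le1$ with respect to the operator norm.

Define $p$, $\gamma$, $f\perp a$ and $E$ by

$$p=\|b\|_2^2,\qquad \gamma=q-p,\qquad \rho(U)a=pa+f,\qquad W=\gamma P+E.$$

Let a prime denote compression to $a^\perp$. Then $\ell=\gamma^2+\|E\|_{\rm HS}^2$ and $\|E\|_{\rm HS}^2=2\|f\|_2^2+\|W'\|_{\rm HS}^2$. Since $\|\rho(U_S)'\|_{\rm HS}\le\delta$,

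$$\tau(\Lambda)=\gamma p-2\|f\|_2^2+\mathrm{Tr}\,W'\big(\rho(U_S)'-W'\big)\le\gamma p-2\|f\|_2^2-\tfrac12\|W'\|_{\rm HS}^2+\tfrac12\delta^2 .$$

For any contraction $v$ on $B$, we can take $Y=\sqrt q\,a\otimes v$ in (8). Using $Wa=\gamma a-f$, $\langle f\otimes b,U\rangle=\|f\|_2^2$ and $1-\sqrt q\le\sigma$, we find

$$\gamma\big(\mathrm{Re}\langle v,b\rangle-p\big)+\tfrac12\|E\|_{\rm HS}^2\le|\langle f\otimes(v-b),U\rangle|+\sigma|\gamma|+\sigma^2. \tag{9}$$

The choice $v=b$ gives

$$\|E\|_{\rm HS}^2\le2\sigma(|\gamma|+\sigma). \tag{10}$$

As $\gamma\ge q-1\ge-\sigma$, it remains to rule out $\gamma>100\sigma$. Assume this inequality. Then $\sqrt q\ge0.99$, and (10) gives $\|E\|_{\rm HS}\le0.15\gamma$ and $\|f\|_2\le0.11\gamma$.

*We claim that at most one singular value of $b$ is below $1/4$.* Otherwise there is a unit vector $\phi$ with $\|b^\dagger\phi\|<1/4$, and a two-dimensional complex space whose unit vectors $\psi$ satisfy $\|b\psi\|<1/4$. Put

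$$Z=a\otimes|\phi\rangle\langle\psi|,\qquad \tilde Z=UZ^\dagger U,\qquad H_\psi=U^\dagger Z+Z^\dagger U .$$

Then $\|Z\|_2^2=\|\tilde Z\|_2^2=1/d_B$, and $H_\psi$ has rank at most $2d_A$. Averaging (6) over $\psi$ and $i\psi$ cancels the cross terms:

$$\frac{Q(H_\psi)+Q(H_{i\psi})}2\le\langle UZ^\dagger Z+ZZ^\dagger U,W[U]\rangle-\langle Z,W[Z]\rangle-\langle\tilde Z,W[\tilde Z]\rangle+\frac{8d_A}{d_B^2}.$$

Right multiplication by $\Pi=I\otimes|\psi\rangle\langle\psi|$ commutes with $W$. Therefore

$$|\langle UZ^\dagger Z,W[U]\rangle|\le\|Z^\dagger Z\|_2\,\|W[U\Pi]\|_2\le\frac{\gamma\|b\psi\|+\|E\|_{\rm HS}}{\sqrt q\,d_B}\le\frac{0.41\gamma}{d_B}.$$

Left multiplication by $I\otimes|\phi\rangle\langle\phi|$ gives the same bound for the term with $ZZ^\dagger U$. Also $\langle Z,W[Z]\rangle=\gamma/d_B$ and $\langle\tilde Z,W[\tilde Z]\rangle\ge-0.15\gamma/d_B$. The average is therefore at most

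$$(0.82\gamma-\gamma+0.15\gamma+\sigma^2)/d_B<0 .$$

On the other hand, $Q$ is nonnegative on a real hyperplane. Requiring $H_\psi$ and $H_{i\psi}$ to lie in it imposes two real linear conditions on $\psi$, which ranges over four real dimensions. Some unit vector satisfies both. This contradiction proves the claim.

For $1/4\le s\le1$ we have $s-s^2\ge(1-s^2)/5$. The claim thus gives $\tau|b|-p\ge(1-p-1/d_B)/5$.

Now let $v$ be the unitary in a polar decomposition $b=v|b|$. Then $\langle v,b\rangle=\tau|b|$ and $\|v-b\|_2^2\le1-p$. Since $f\perp a$ and $\|U-P[U]\|_2^2=1-p$,

$$|\langle f\otimes(v-b),U\rangle|\le\|f\|_2(1-p)\le0.11\,\gamma(1-p).$$

Inequality (9) now gives $0.09\,\gamma(1-p)\le\sigma\gamma+2\sigma^2<0.011\gamma^2$. This is impossible, because $1-p\ge\gamma$.

Hence $|\gamma|\le100\sigma$, and $\ell=O(\sigma^2)$ by (10). By (7), also $\ell\le\omega_S+10/d_A$. Since $\min\{\omega_S,\delta^2\}\le4\omega_S\delta^2$, the second bound in (4) follows.

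### A.4 Connectivity

Let $t>t_*$ and $\ell(U_1),\ell(U_2)<t$. Choose $t'<t$ larger than $t_*$, $\ell(U_1)$ and $\ell(U_2)$. Approximate $\ell$ in the $C^2$ norm by a Morse function $\tilde\ell$ for which $t'$ is a regular value.

If the approximation is close enough, every critical point of $\tilde\ell$ above $t'$ has index at least two. Otherwise, compactness would give a critical point of $\ell$ with $\ell\ge t'$ and at most one negative Hessian eigenvalue.

The unitary group is then obtained, up to homotopy, by attaching cells of dimension at least two to $\{\tilde\ell\le t'\}$. The group is connected, so this set is path-connected. For a close approximation it contains $U_1$ and $U_2$ and lies in $\{\ell<t\}$. ∎

## Appendix B. Rigid circuits

Let $\Gamma$ have property (T). We need unitary representations $\pi_n$ of $\Gamma$ on $n$ qubits, for all large $n$, with two properties.

- **(H1)** $\pi_n$ is the direct sum of at most four copies of one irreducible representation and a trivial representation. The latter occupies a fraction $\epsilon_n\to0$ of the dimension.
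- **(H2)** $\tau(\pi_n(g))$ converges for every $g\in\Gamma$. For some $s_0\in\mathcal S$ it is always positive and tends to zero.

In this appendix, constants depend only on $\Gamma$, $\mathcal S$ and the identity (1), unless stated otherwise. Matrix error terms are measured in $\|\cdot\|_2$.

### B.1 A family of CNOT circuits

Take $\Gamma=EL_3(\mathbb F_2\langle x,y\rangle)$. It is generated by the eighteen involutions $e_{ij}(u)$ with $i\ne j$ and $u\in\{1,x,y\}$.

Write $n=3m+k$ with $0\le k\le2$. Send $x$ to the $m\times m$ lower shift matrix and $y$ to its transpose. The products $x^i(1-xy)y^j$ give all matrix units, so $\Gamma$ maps onto $SL_{3m}(\mathbb F_2)$. Let $\pi_n$ permute the computational basis of $3m$ qubits accordingly, leaving $k$ qubits idle. Arrange the qubits in $m$ cells of three. Each generator is then one layer of CNOT gates within cells or between neighboring cells.

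The group $SL_{3m}(\mathbb F_2)$ acts 2-transitively on nonzero vectors. Its permutation representation on $\mathbb F_2^{3m}$ is therefore one irreducible representation plus two trivial ones. This gives (H1).

For (H2), note that $\tau(\pi_n(g))=2^{-\mathrm{rank}(g-1)}$. For fixed $g$ and large $m$, each of the nine blocks of $g-1$ is a banded Toeplitz matrix plus two corner corrections. Neither the band nor the corrections depend on $m$. If some band is nonzero, the rank tends to infinity. Otherwise the rank is eventually constant. For $s_0=e_{12}(1)$ the normalized trace is $2^{-m}$.

### B.2 Approximate representations

Let $F_0$ be a ball in the word metric that contains $\mathcal S$ and the supports of the $\xi_i$. Put $F=F_0F_0$. An *$\eta$-representation* is a family of unitaries $(v_g)_{g\in F}$ with $v_1=I$ and $\|v_gv_h-v_{gh}\|_2\le\eta$ for all $g,h\in F_0$.

**Lemma 1.** *Let $n$ be large and $0<\eta\le1$. Let $v$ be an $\eta$-representation on $n$ qubits with $\|v_s-\pi_n(s)\|_2^2\le\kappa/16$ for all $s\in\mathcal S$. Then there is a unitary $w$ such that*

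$$v_g=w\,\pi_n(g)\,w^\dagger+O(\sqrt\eta+\sqrt{\epsilon_n})\qquad\text{for all }g\in F.$$

*Proof.* Write $\pi=\pi_n$. Put $\alpha_g(X)=v_gX\pi(g)^\dagger$ and extend $\alpha$ linearly in $g$. On $\mathcal B$ define

$$\Delta_v=\tfrac12\,\mathbb E_s(1-\alpha_s)^\dagger(1-\alpha_s)=1-\tfrac12\,\mathbb E_s(\alpha_s+\alpha_s^\dagger).$$

Let $X$ be a contraction. For $g,h\in F_0$ we have $\langle\alpha_gX,\alpha_hX\rangle=\langle X,\alpha_{g^{-1}h}X\rangle+O(\eta)$. Also $\Delta_vX=\alpha_\Delta X+O(\eta)$. So (1) gives, for a constant $K>0$,

$$\|\Delta_vX\|_2^2-\kappa\langle X,\Delta_vX\rangle=\sum_i\|\alpha_{\xi_i}X\|_2^2+O(\eta)\ge-K\eta. \tag{11}$$

Let $X_t=e^{-t\Delta_v}I$. Each $X_t$ is a contraction, because $1-\Delta_v$ is an average of isometries of the operator norm. Put $\mathcal E(t)=\langle X_t,\Delta_vX_t\rangle$. Then

$$\mathcal E(0)\le\kappa/32,\qquad \mathcal E'=-2\|\Delta_vX_t\|_2^2,\qquad \tfrac{d}{dt}\|X_t\|_2^2=-2\mathcal E .$$

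By (11), $\mathcal E'\le-\kappa\mathcal E$ as long as $\mathcal E\ge2K\eta/\kappa$. Stop at the first time that $\mathcal E\le2K\eta/\kappa$. The resulting contraction $X$ satisfies

$$\|X\|_2^2\ge1-2\mathcal E(0)/\kappa\ge15/16,\qquad v_sX=X\pi(s)+O(\sqrt\eta)\quad(s\in\mathcal S).$$

It follows that $X^\dagger X$ commutes with each $\pi(s)$ up to $O(\sqrt\eta)$. Let $Y$ be its average under conjugation by the compact group $\overline{\pi(\Gamma)}$. The spectral gap of the conjugation representation gives $X^\dagger X=Y+O(\sqrt\eta)$. Moreover $0\le Y\le I$ and $\tau(I-Y)\le1/16$.

Let $\Pi$ project onto the nontrivial part of $\pi$. It commutes with $Y$. Every eigenspace of $Y$ in the range of $\Pi$ is invariant under $\pi$, so by (H1) it occupies at least $1/8$ of the dimension. Hence $Y\ge1/2$ on that range.

The matrix $X'=X\Pi Y^{-1/2}$ satisfies $v_sX'=X'\pi(s)+O(\sqrt\eta)$ and $X'^\dagger X'=I+O(\sqrt\eta+\sqrt{\epsilon_n})$. Let $w$ be the unitary in its polar decomposition. Since $\|w-X'\|_2\le\|I-X'^\dagger X'\|_2$, the claim holds on $\mathcal S$. Approximate multiplicativity extends it to $F$. ∎

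### B.3 Encoding the relations in the error

List the pairs $(g,h)\in F_0\times F_0$, repeating some so that the length of the list is the next power of two. Let $A_0$ consist of a register indexing the list and one further qubit. On $A_0$ and $n$ hidden qubits define

$$V_n=\bigoplus_{(g,h)}\frac1{\sqrt2}\begin{pmatrix}I&\pi_n(h)\\ \pi_n(g)&-\pi_n(gh)\end{pmatrix}. \tag{12}$$

Each block is a controlled $\pi_n(h)$, followed by a Hadamard gate and a controlled $\pi_n(g)$. So $V_n$ is unitary.

Let $\mathrm{dist}(X)$ be the minimum of $\|X-w_1V_nw_2\|_2$ over unitaries $w_1,w_2$ on the hidden qubits. Given $n_0$, put $\zeta(X)=\|\rho(X)-\rho(V_{n_0})\|_{\rm HS}$.

**Lemma 2.** *There are $n_0$ and $r,\zeta_0,\zeta_1>0$, depending only on the group data and the family $(\pi_n)$, such that for all large $n$ and all contractions $X$ on $A_0$ and $n$ qubits:*

*(i) $\zeta(V_n)\le\zeta_1/4$;*

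*(ii) if $\mathrm{dist}(X)\le r$, then $\zeta(X)\ge\zeta_0$;*

*(iii) if $r/2\le\mathrm{dist}(X)\le r$, then $\zeta(X)\ge\zeta_1$.*

*Proof.* Leave $n_0$ free for now and write $\zeta=\zeta(X)$. We have $V_n=\sum_{g}M_g\otimes\pi_n(g)$, where the nonzero matrices $M_g$ have disjoint supports and do not depend on $n$.

Let $X'=\sum_gM_g\otimes u_g$ be the orthogonal projection of $X$ onto $\mathrm{span}\{M_g\}\otimes\mathcal B$. Each $u_g/\sqrt2$ is a signed average of entries of $X$, so $\|u_g\|_\infty\le\sqrt2$. The state $\rho(V_{n_0})$ is supported on the span of the $M_g$, so $\|X'\|_2^2\ge1-\sqrt{|F|}\,\zeta$. As $X$ is a contraction, the matrices $X-X'$, $I-X^\dagger X$ and $I-XX^\dagger$ are all $O(\sqrt\zeta)$. Hence every block

$$\frac1{\sqrt2}\begin{pmatrix}u_1&u_h\\u_g&-u_{gh}\end{pmatrix}$$

satisfies the equations of unitarity up to $O(\sqrt\zeta)$.

The block $(1,1)$ shows that $u_1$ is within $O(\sqrt\zeta)$ of a unitary. The first row, first column and second row of a general block then show the same for $u_h$, $u_g$ and $u_{gh}$. Call these unitaries $\tilde u_g$. Orthogonality of the columns gives $\tilde u_1^\dagger\tilde u_h=\tilde u_g^\dagger\tilde u_{gh}+O(\sqrt\zeta)$. So $v_g=\tilde u_1^\dagger\tilde u_g$ satisfies

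$$v_gv_h=v_{gh}+O(\sqrt\zeta)\qquad\text{for every listed pair }(g,h). \tag{13}$$

Suppose $\mathrm{dist}(X)\le r$. Multiplying by hidden unitaries changes neither $\zeta$ nor $\mathrm{dist}$, so we may assume $\|X-V_n\|_2\le r$. Then $v_g=\pi_n(g)+O(r+\sqrt\zeta)$. If $r$ and $\zeta$ are below a small constant, Lemma 1 gives $u_g=\tilde u_1w\,\pi_n(g)\,w^\dagger+O(\zeta^{1/4}+\sqrt{\epsilon_n})$. Fix such an $r$. We obtain

$$\mathrm{dist}(X)\le r\quad\Longrightarrow\quad\mathrm{dist}(X)\le K\big(\zeta(X)^{1/4}+\sqrt{\epsilon_n}\big). \tag{14}$$

For larger $\zeta$ this holds trivially after increasing $K$. Neither $r$ nor $K$ depends on $n_0$. Part (iii) follows with $\zeta_1=(r/4K)^4$.

By (H2), the states $\rho(V_n)=\sum_{g,h}\tau(\pi_n(h^{-1}g))\,|M_g\rangle\langle M_h|$ converge to a limit $\rho_\infty$. The coefficient at $(g,h)=(s_0,1)$ shows that none of them equals $\rho_\infty$. Choose $n_0$ with

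$$0<\|\rho_\infty-\rho(V_{n_0})\|_{\rm HS}<\zeta_1/4 .$$

This gives (i). Finally, if $\mathrm{dist}(X)\le r$, then (3) and (14) give

$$\zeta(V_n)\le\zeta(X)+2K\big(\zeta(X)^{1/4}+\sqrt{\epsilon_n}\big).$$

The left side has a positive limit, which proves (ii). ∎

## Appendix C. Proof of Theorem 2

Use the family of Section B.1 with $n=N_B$, so that the constants of Lemma 2 are absolute. Here $o(1)$ refers to $N_A\to\infty$ at fixed $\omega$, uniformly in $N_B\ge N_A$. Let $B_0$ be the first $N_A$ qubits of $B$, and put $\omega_0=\|\rho(V_{n_0})\|_{\rm HS}^2\le1$.

Split the Hilbert space of $A$ as $\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$, with projections $\Pi_i$ and dimensions $d_i$. Take $\mathcal H_1=\mathcal H_{A_0}\otimes\mathbb C^R$, and choose the dimensions so that

$$\mu:=\frac{d_1}{d_A}=\frac{\sqrt\omega\,(1-\omega)}4+o(1),\qquad \nu:=\frac{d_2}{d_A}=\sqrt{\omega-\mu^2\omega_0}+o(1).$$

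Since $\sqrt\omega\,(3-\omega)/2<1$, we have $d_3\ge d_1$ for large $N_A$. The first summand will carry the trap, the second will set the OTOC, and the third will be scrambled.

### C.1 Completing a contraction

**Lemma 3.** *Every contraction $X$ on $\mathcal H_1\otimes\mathcal H_B$ is the corner $\Pi_1U\Pi_1$ of a unitary $U$ with*

$$\|\rho(U)-\rho(X)-\rho(\Pi_2)\|_{\rm HS}=o(1),$$

*uniformly in $X$. Here $X$ is extended by zero to $AB$. If $X$ is unitary, $U$ can be taken to be $X\oplus I\oplus I$ times a unitary on $AB_0$.*

*Proof.* As $d_3\ge d_1$, there is a unitary $\tilde X$ on $(\mathcal H_1\oplus\mathcal H_3)\otimes\mathcal H_B$ with corner $X$. Take $\tilde X=X\oplus I$ if $X$ is unitary. Let $T_1,T_2$ on $\mathcal H_3\otimes\mathcal H_{B_0}$ and $z$ on $B_0$ be independent Haar unitaries. Set

$$U=(I\oplus T_1)\tilde X(I\oplus T_2)+\Pi_2\otimes z .$$

Besides $X$ and $\Pi_2\otimes z$, this matrix has three blocks. Each has the form $Y=ZT_2$ or $Y=T_1Z$, where $Z$ is a contraction independent of the Haar factor shown.

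Let $\mathbb S_A$ swap two copies of $A$. Then $\|\rho(Y)\|_{\rm HS}^2=\tau(Y^{\otimes2}\,\mathbb S_A\,Y^{\dagger\otimes2}\,\mathbb S_A)$. On two copies of $\mathcal H_3\otimes\mathcal H_{B_0}$, with full swap $\mathbb S$, the Haar twirl of $\mathbb S_A$ is

$$\frac{d_3(d_A^2-1)\,I+d_A(d_3^2-1)\,\mathbb S}{d_3^2d_A^2-1}.$$

Its operator norm is at most $1/d_3+1/d_A$. Hence $\mathbb E\|\rho(Y)\|_{\rm HS}^2=o(1)$.

The cross terms in $\rho(U)$ that involve such a block also have mean square $o(1)$, because

$$\big\|\mathrm{Tr}_{\mathcal B}|Y\rangle\langle Y'|\big\|_{\rm HS}^2\le\|\rho(Y)\|_{\rm HS}\,\|\rho(Y')\|_{\rm HS}.$$

The cross term between $X$ and $\Pi_2\otimes z$ has mean square at most $d_A^{-2}$, because $\mathbb E|z\rangle\langle z|\le d_A^{-2}$ on $\mathcal B$. Some choice of $T_1,T_2,z$ therefore satisfies the claim. ∎

### C.2 The trap

Apply Lemma 3 with $B=B_0$ to $X_S=V_{n_0}\otimes I_R$, acting on the first $n_0$ hidden qubits. Let $U_S$ be the result, extended by the identity on any further hidden qubits. The extension does not change $\rho(U_S)$, and

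$$\omega_S=\mu^2\omega_0+\nu^2+o(1)=\omega+o(1).$$

Let $U_0$ be the completion of $V_n\otimes I_R$ given by Lemma 3. By Lemma 2(i),

$$\sqrt{\ell(U_0)}\le\mu\,\zeta(V_n)+o(1)\le\mu\zeta_1/2. \tag{15}$$

For any unitary $U$, let $\bar U$ be the normalized partial trace of $\Pi_1U\Pi_1$ over $\mathbb C^R$. It is a contraction on $A_0B$. The map $M\mapsto\mu^{-1/2}M\otimes I_R$ embeds the operators on $A_0$ isometrically in $\mathcal A$. The compression of $\rho(U)$ to its range is $\mu\,\rho(\bar U)$. Consequently

$$\sqrt{\ell(U)}\ge\mu\,\zeta(\bar U),\qquad \|\bar U_1-\bar U_2\|_2\le\mu^{-1/2}\|U_1-U_2\|_2. \tag{16}$$

Define a basin and a shell by

$$\Omega=\{U:\mathrm{dist}(\bar U)<r/2\},\qquad \Sigma=\{U:r/2\le\mathrm{dist}(\bar U)\le r\}.$$

The set $\Omega$ is open and contains $U_0$, and $\Omega\cup\Sigma$ is compact. Lemma 2, (15) and (16) give

$$\ell\ge\mu^2\zeta_0^2\ \text{ on }\Omega\cup\Sigma,\qquad \ell\ge\mu^2\zeta_1^2\ge4\,\ell(U_0)\ \text{ on }\Sigma. \tag{17}$$

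Let $U_*$ minimize $\ell$ on $\Omega\cup\Sigma$. By (17) it lies in $\Omega$, so it is a local minimum, and it satisfies (a). A path from $U_*$ to a point of smaller error must leave $\Omega\cup\Sigma$, and therefore meets $\Sigma$. This proves (b).

### C.3 The OTOC of the trap

Let $X=\Pi_1U_*\Pi_1$ and $W=\rho(U_S)-\rho(U_*)$. The compression of $W$ to the operators supported on $\mathcal H_1$ is $W_1=\rho(X_S)-\rho(X)$.

The completion of $X$ from Lemma 3 has the same corner as $U_*$, so it lies in $\Omega$. Its normalized error is $\|W_1\|_{\rm HS}^2+o(1)$. By minimality of $U_*$,

$$\|W-W_1\|_{\rm HS}^2=\ell(U_*)-\|W_1\|_{\rm HS}^2=o(1).$$

Both $\rho(X)$ and $\rho(X_S)$ have Hilbert–Schmidt norm at most $\mu$. Thus

$$|\omega_S-\omega(U_*)|=\big|\mathrm{Tr}\,W\big(\rho(U_S)+\rho(U_*)\big)\big|\le2\mu\|W_1\|_{\rm HS}+o(1).$$

The right side is at most $4\mu^2+o(1)\le\omega(1-\omega)^2$. It is also at most $3\ell(U_*)/\zeta_0$, since $\|W_1\|_{\rm HS}$ and $\mu\zeta_0$ are both at most $\sqrt{\ell(U_*)}$. This proves (c). ∎

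## Appendix D. Proofs for Section 3.3

### D.1 Proof of Corollary 2

By (12) and Lemma 3, $U_0$ is a product of a bounded number of factors. Each is either a unitary on $AB_0$ or a layer $\pi_n(s)$ controlled by a projection on $A$.

To apply a controlled layer, move $A$ along the chain by swaps, apply the controlled CNOT gates as it passes each cell, and move it back. For fixed $N_A$ this takes $O(N)$ nearest-neighbor gates. So $U_0$ and $U_S$ are expressible at every depth of at least $K_1N$.

The parameter space, a product of copies of the two-qubit unitary group, is compact. Minimize $\ell$ over the parameters whose circuit lies in $\Omega\cup\Sigma$, and apply (17) as before. ∎

### D.2 Proof of Corollary 3

Take $h_0=r\sqrt\mu/2$, and let $\mathbb P$ be the stationary law. By (16), a chain that leaves $\Omega$ must visit $\Sigma$. Its law at each step is at most $\mathbb P/\mathbb P(\Omega)$. The exit probability is therefore at most $k\,\mathbb P(\Sigma)/\mathbb P(\Omega)$.

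Put $h_1=\min\{1,\,h_0/2,\,\mu\zeta_1/8\}$. The ball of radius $h_1$ about $U_0$ lies in $\Omega$, and $\sqrt\ell\le3\mu\zeta_1/4$ on it by (3) and (15). The unitary group lies in the unit ball of a normed space of real dimension $2d_{\rm tot}^2$, so it is covered by $(3/h_1)^{2d_{\rm tot}^2}$ translates of this ball. Hence

$$\frac{\mathbb P(\Sigma)}{\mathbb P(\Omega)}\le\Big(\frac3{h_1}\Big)^{2d_{\rm tot}^2}\exp\Big(-\frac7{16}\,\beta\,\mu^2\zeta_1^2\,d_{\rm tot}^2\Big).$$

This is at most $\exp(-d_{\rm tot}^2)$ once $\beta$ exceeds a constant independent of $N_B$. ∎

### D.3 Proof of Proposition 1

Take $\Gamma=St_3(\mathbb Z)$. It has six generators $x_{ij}$ and twelve defining relations. Six relations say that generators with a common first index, or a common second index, commute. The other six are $x_{ij}x_{jk}=x_{ik}x_{jk}x_{ij}$ for distinct $i,j,k$. Let $\mathcal S$ consist of the generators and their inverses.

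Let $p$ be the largest prime with $p^2+p+1\le2^n$. The group acts 2-transitively on the projective plane over $\mathbb F_p$ through $SL_3(\mathbb Z)$. Let $\pi_n$ be this permutation representation, padded with fixed points. The prime number theorem gives (H1). A fixed nonidentity element of $SL_3(\mathbb Z)$ fixes at most $p+2$ points of the plane for large $p$, and each $x_{ij}$ fixes at least one. This gives (H2).

In (12), use the following shorter list of pairs:

- both orders of each of the six commuting pairs;
- $(x_{ij},x_{jk})$, $(x_{jk},x_{ij})$ and $(x_{ik},x_{jk}x_{ij})$ for each of the six triples;
- two copies of $(1,1)$.

There are $12+18+2=32$ blocks, so $A_0$ has six qubits.

The proof of Lemma 2 is unchanged up to (13), which now says that the six unitaries $v_{x_{ij}}$ satisfy the defining relations up to $O(\sqrt\zeta)$. Extend them to $F$ by fixing a word for each element. Each of the finitely many required identities follows from finitely many uses of the relations, so the extension is an $O(\sqrt\zeta)$-representation. By (13) it agrees with $v$, up to the same error, on all group elements that occur in the blocks. Lemma 1 therefore applies, and the rest of Lemma 2 follows as before.

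Finally, take $A=A_0$, $U_S=V_{n_0}$ and $U_0=V_{N_B}$. Then $\ell=\zeta^2$, so (17) holds with $\mu=1$ and $\bar U=U$. The minimizer of $\ell$ on $\Omega\cup\Sigma$ is the required trap. ∎

## References

[1] R. J. Garcia, K. Bu and A. Jaffe, *Quantifying scrambling in quantum neural networks*, arXiv:2112.01440.

[2] X. You and X. Wu, *Exponentially many local minima in quantum neural networks*, arXiv:2110.02479.

[3] E. R. Anschuetz and B. T. Kiani, *Beyond barren plateaus: quantum variational algorithms are swamped with traps*, arXiv:2205.05786.

[4] M. Larocca, N. Ju, D. García-Martín, P. J. Coles and M. Cerezo, *Theory of overparametrization in quantum neural networks*, arXiv:2109.11676.

[5] H. Rabitz, M. Hsieh and C. Rosenthal, *Quantum optimally controlled transition landscapes*, Science 303 (2004) 1998.

[6] X. Ge, S. Cheng, G. Zhang and R.-B. Wu, *Optimization landscapes of variational quantum algorithms*, arXiv:2603.05190.

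[7] J. P. Zimmermann, A. Balakin, M. Grillo and G. Loho, *Removing spurious minima for planar features by skip connections*, arXiv:2610.01728.

[8] C. D. Freeman and J. Bruna, *Topology and geometry of half-rectified network optimization*, arXiv:1611.01540.

[9] K. E. Hamilton, E. Lynn and R. C. Pooser, *Mode connectivity in the loss landscape of parameterized quantum circuits*, arXiv:2111.05311.

[10] H. Ohno, *Lie-group mode connectivity in quantum machine learning from a dynamical Lie algebra perspective*, arXiv:2607.17554.

[11] N. Ozawa, *Noncommutative real algebraic geometry of Kazhdan's property (T)*, arXiv:1312.5431.

[12] M. Ershov and A. Jaikin-Zapirain, *Property (T) for noncommutative universal lattices*, arXiv:0809.4095, Theorems 1.1 and 6.2.

[13] K. Jung and D. Shlyakhtenko, *All generating sets of all property T von Neumann algebras have free entropy dimension ≤ 1*, arXiv:math/0603669.

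[14] O. Becker and A. Lubotzky, *Group stability and property (T)*, arXiv:1809.00632.

[15] G. Kun, *On sofic approximations of property (T) groups*, arXiv:1606.04471.

[16] M. Kassabov, *Universal lattices and unbounded rank expanders*, Invent. Math. 170 (2007) 297.

[17] U. Haagerup and M. Musat, *Factorization and dilation problems for completely positive maps on von Neumann algebras*, Commun. Math. Phys. 303 (2011) 555.

[18] M. Musat and M. Rørdam, *Non-closure of quantum correlation matrices and factorizable channels that require infinite dimensional ancilla*, Commun. Math. Phys. 375 (2020) 1761.

[19] P. Hosur, X.-L. Qi, D. A. Roberts and B. Yoshida, *Chaos in quantum channels*, JHEP 02 (2016) 004.

[20] N. Boumal, V. Voroninski and A. S. Bandeira, *The non-convex Burer–Monteiro approach works on smooth semidefinite programs*, NeurIPS (2016).
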